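\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Constant-Round Edge Coloring of High-Degree Graphs\\ in CONGEST via Majority Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Color sampling gives $O(\log^* n)$-round edge coloring algorithms for graphs of superlogarithmic degree. We show that the $\log^* n$ can be removed. With high probability, an $O(\Delta)$-edge coloring can be computed in three \CONGEST{} rounds when $\Delta\ge\log n\log\log n$, and in four when $\Delta\ge\sqrt{\log n}\log\log n$. For each fixed $\epsilon\in(0,1/2]$, a $(1+\epsilon)\Delta$-edge coloring takes $O(\log(1/\epsilon))$ rounds when $\Delta\ge C_\epsilon\log n$. In the main procedure, each edge samples $13$ colors and each of its endpoints reserves a majority of them.

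A polylogarithmic degree is necessary. Randomized $O(\Delta)$-edge coloring requires $\Omega(\min\{\log^*\Delta,\log_\Delta\log n\})$ rounds of \LOCAL{}, even on forests.
\end{abstract}

\section{Introduction}

In distributed edge coloring, the $n$ nodes of a network of maximum degree $\Delta$ must color their links so that links sharing a node get different colors. They communicate in synchronous rounds, with unbounded messages in the \LOCAL{} model and $O(\log n)$-bit messages in the \CONGEST{} model.

The fastest randomized algorithms end with the multi-color trials of Schneider and Wattenhofer~\cite{SW10}. Each uncolored edge samples several colors and keeps one that no adjacent edge sampled. As the competition thins out, the samples can grow exponentially from one round to the next, and on graphs of superlogarithmic degree the process ends after $O(\log^* n)$ rounds. Elkin, Pettie and Su~\cite{EPS15} obtained this complexity in \LOCAL{} for $2\Delta-1$ and for $(1+\epsilon)\Delta$ colors. Halld\'orsson and Nolin~\cite{HN21} obtained it in \CONGEST{}, for $\Delta=\Omega(\log^{1+1/\log^* n}n)$, by compressing the samples with representative sets.

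It is natural to take this for the optimum, given the $\Omega(\log^* n)$ bounds of Linial~\cite{Lin92} and Naor~\cite{Nao91}. Those bounds concern rings, however, and say nothing once $\log n$ colors are available. We therefore ask: \emph{at the degrees where color sampling works, does edge coloring need a growing number of rounds at all?}

It does not. We give a two-round sampling procedure, with $O(\Delta)$ colors, after which every component of uncolored edges has only $O(\log n)$ edges, with high probability (w.h.p.). One further round completes an $O(\Delta)$-edge coloring if $\Delta\ge\log n\log\log n$, and two do so if $\Delta\ge\sqrt{\log n}\log\log n$ (Theorem~\ref{thm:main}). Adding a preliminary phase gives a $(1+\epsilon)\Delta$-edge coloring in $O(\log(1/\epsilon))$ rounds, for fixed $\epsilon\in(0,1/2]$ and $\Delta\ge C_\epsilon\log n$ (Theorem~\ref{thm:eps}). In particular, $(2\Delta-1)$-edge coloring takes $O(1)$ rounds once $\Delta$ exceeds a suitable constant times $\log n$. All these algorithms work in \CONGEST{} with private randomness. As in~\cite{HN21}, local computation is not restricted.

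We also show that the degree has to be at least polylogarithmic. Randomized $O(\Delta)$-edge coloring takes $\Omega(\min\{\log^*\Delta,\log_\Delta\log n\})$ rounds of \LOCAL{}, even on forests (Theorem~\ref{thm:lower}). Together with the ring bound for constant $\Delta$, this excludes constant-round algorithms whenever $2\le\Delta\le(\log n)^{o(1)}$. On forests our algorithm matches the lower bound throughout the range $(\log n)^{1/\log^* n}\le\Delta\le\log n$, where the complexity is thus $\Theta(\log_\Delta\log n)$.

\subsection{Related Work}

Dubhashi, Grable and Panconesi~\cite{DGP98} used the nibble method for $(1+\epsilon)\Delta$-edge coloring. They color most edges at each node and then finish with a small fresh palette. Chang, He, Li, Pettie and Uitto~\cite{CHLPU20} showed, in \LOCAL{}, that $O(\log(1/\epsilon))$ iterations suffice for the first phase. At high degrees the $\log^*$ term comes from the second phase, which is the one we replace. For all sufficiently large $\Delta$, $\mathrm{poly}(\log\log n)$-round algorithms are known~\cite{HMN22,Dav23}. Recent accounts~\cite{BMV26,BNN26} give $O(\log^* n)$ as the bound for high degrees, and we know of no faster algorithm for $O(\Delta)$ colors.

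An $\Omega(\log_\Delta\log n)$ lower bound is known for $2\Delta-2$ colors~\cite{CHLPU20}, but it relies on the palette being too small for greedy coloring. Balliu et al.~\cite{BBD26} recently proved a randomized $\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta\log n\})$ bound for $O(\Delta)$-\emph{vertex} coloring. Their instances are high-degree trees, which are not line graphs, so the bound does not transfer to edge coloring.

We borrow several ideas. Intersecting majorities, spread out by an expander, come from the shared memory simulation of Upfal and Wigderson~\cite{UW87}. Applying Hall's theorem to a few random choices per item is familiar from cuckoo hashing~\cite{FPSS05}. Our algorithm follows the shattering framework~\cite{BEPS16} and uses the peeling process of Barenboim and Elkin~\cite{BE10}. Splitting a graph randomly into locally tree-like parts has been used in online and dynamic edge coloring~\cite{KLSST22,BCPS24}. The lower bound is a form of round elimination~\cite{Bra19} inside a fixed high-girth graph of identifiers, as in~\cite{BCG22,BBD26}, with randomness removed as in~\cite{CKP19}. It controls the intermediate objects by Razborov's method of approximations~\cite{Raz85}.

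\section{Intuition and preliminaries}

\subsection{Letting the endpoints arbitrate}

Suppose each edge of a $\Delta$-regular graph samples $x$ of $C\Delta$ colors. A given sample is uncontested with probability about $\eu^{-2x/C}$. Whatever $x$ is, about a fraction $(1-\eu^{-2x/C})^x\ge\eu^{-O(C)}$ of the edges have no uncontested color. This is why the usual trials have to be iterated.

Discarding contested colors is wasteful. A node sees the samples of all its edges and can settle their conflicts by computing a matching, which almost always exists. The difficulty is that the two endpoints of an edge may settle them differently. We therefore have each node reserve \emph{more than half} of each edge's sample, with disjoint reservations for different edges. The two reservations made for an edge must then intersect, and any common color is safe at both ends.

We use this idea twice. Random samples of constant size color almost everything. Fixed sets of logarithmic size, for which the reservations always exist, color the rest.

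\subsection{Tools and notation}

The graph $G$ is simple. Nodes have distinct $O(\log n)$-bit identifiers, know $n$ and a degree bound $\Delta<n$, and number their edges by distinct \emph{ports} in $[\Delta]=\{1,\dots,\Delta\}$. Both endpoints of an edge must output its color. W.h.p.\ means with probability at least $1-n^{-c}$, for an arbitrary fixed $c\ge1$ on which constants may depend. Logarithms are in base 2. Given sets $S_e$ and a set $Y$ of indices, we write $S(Y)=\bigcup_{e\in Y}S_e$.

\begin{lemma}[Hall's theorem]\label{lem:hall}
Let $a$ be a positive integer. If $|S(Y)|\ge a|Y|$ for all $Y\subseteq X$, then there are pairwise disjoint sets $A_e\subseteq S_e$, $e\in X$, each of size $a$.
\end{lemma}

\begin{lemma}\label{lem:repeat}
The probability that $N$ independent uniform draws from $[q]$ take at most $N-r$ distinct values is at most $2^N(N/q)^r$.
\end{lemma}
\begin{proof}
Some $r$ draws must each repeat an earlier draw. There are at most $2^N$ choices of their positions, and each draw is a repeat with conditional probability at most $N/q$.
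\end{proof}

\begin{lemma}[Finner~\cite{Fin92}]\label{lem:finner}
Let each of the events $E_1,\dots,E_j$ be determined by a subset of a family of independent variables, with no variable in more than two of the subsets. Then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$.
\end{lemma}

We also use three standard facts~\cite{DR98,DP09}.
\begin{itemize}
\item (Chernoff) If $X$ is a sum of independent or negatively associated variables in $[0,1]$ and $\E X\le\mu$, then $\Pr[X\ge(1+\gamma)\mu]\le\exp(-\gamma^2\mu/3)$ for $0<\gamma\le1$.
\item If balls are thrown independently into bins, and $X_i$ is a non-decreasing function of the set of balls in bin $i$, then the $X_i$ are negatively associated.
\item (McDiarmid) If $X$ is a function of at most $N$ independent variables, each of which affects it by at most 1, then $\Pr[X\ge\E X+\lambda]\le\exp(-2\lambda^2/N)$.
\end{itemize}

\section{Color sampling with majority trials}

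Each edge $e$ will hold a random set $S_e$ of at most 13 colors. Call a set $Y$ of edges at a common node \emph{crowded} if $|S(Y)|\le7|Y|$. Note that the empty set is crowded.

\begin{algorithm}[ht]
\caption{Procedure \textsc{MajorityTrial}}
\begin{enumerate}
\item For each edge $e$, the set $S_e$ consists of 13 independent uniform draws from $[256\Delta]$. To agree on it in one round, both endpoints send their identifier and 13 draws, and those of the smaller identifier are used.
\item Each node $u$ picks an inclusion-maximal crowded set $Y_u$ of its edges and \emph{rejects} them. For its other edges it picks pairwise disjoint sets $A_u(e)\subseteq S_e$ of size 7. On each edge it sends either the rejection or $A_u(e)$.
\end{enumerate}
An edge $e=uv$ rejected by neither endpoint takes the color $\min(A_u(e)\cap A_v(e))$.
\end{algorithm}

\begin{lemma}\label{lem:trial}
\textsc{MajorityTrial} computes a proper partial edge coloring in two \CONGEST{} rounds. For every $\ell\ge1$, the probability that the uncolored edges have a connected component with at least $\ell$ edges is at most $n2^{-\ell}$.
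\end{lemma}
\begin{proof}
The union of two disjoint crowded sets at $u$ is crowded. By maximality, no nonempty set of edges at $u$ outside $Y_u$ is crowded, so the sets $A_u(e)$ exist by Lemma~\ref{lem:hall}. Two 7-subsets of $S_e$ intersect, so each unrejected edge gets a color. Edges at $u$ take their colors from disjoint sets, so the coloring is proper.

By Lemma~\ref{lem:repeat}, a fixed set of $k$ edges at a node is crowded with probability at most $p_k=2^{13k}\bigl(13k/(256\Delta)\bigr)^{6k}$. Using $\binom\Delta k\le(\eu\Delta/k)^k$ and $2^{7.5}\eu\,(13/256)^3<1/10$, we get
\[
\omega:=\sum_{k=1}^{\Delta}\binom\Delta k2^k\sqrt{p_k}
\le\sum_{k=1}^{\Delta}\left(\frac{k^2}{10\Delta^2}\right)^k
\le\frac1{\Delta^2}\sum_{k\ge1}\frac{k^2}{10^k}
<\frac1{2\eu\Delta^2}.
\]

Consider an uncolored component with at least $\ell$ edges, and let $U$ be the set of its nodes $u$ with $Y_u\ne\emptyset$. The component is the union of the stars $Y_u$, $u\in U$. Hence $\sum_{u\in U}|Y_u|\ge\ell$. Moreover $U$ is connected in $G^2$, since stars that share a node have centers at distance at most 2.

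We take a union bound over all such configurations. As $G^2$ has degree at most $\Delta^2$, it has at most $n(\eu\Delta^2)^j$ connected sets of $j$ nodes. Fix such a set $U$ and a nonempty set of $k_u$ edges at each $u\in U$, with $\sum_uk_u\ge\ell$. Each edge lies in at most two of these sets. By Lemma~\ref{lem:finner}, they are all crowded with probability at most
\[
\prod_{u\in U}\sqrt{p_{k_u}}\le2^{-\ell}\prod_{u\in U}2^{k_u}\sqrt{p_{k_u}}.
\]
Summing over all choices gives at most $n2^{-\ell}\sum_{j\ge1}(\eu\Delta^2\omega)^j\le n2^{-\ell}$.
\end{proof}

\section{$O(\Delta)$-edge coloring}

We now color the remaining edges with a fresh palette, to obtain the following.

\begin{theorem}\label{thm:main}
An $O(\Delta)$-edge coloring can be computed w.h.p.\ in \CONGEST{}
\begin{enumerate}
\item[(a)] in three rounds, if $\Delta\ge\log n\log\log n$;
\item[(b)] in four rounds, if $\Delta\ge\sqrt{\log n}\log\log n$;
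\item[(c)] in $O(1+\log_\Delta\log n)$ rounds, if $G$ is a forest and $\Delta\ge(\log\log n)^2$.
\end{enumerate}
\end{theorem}

We first give the edges short labels, combining tricks from~\cite{CV86,Kuh09}. The \emph{label} of an edge is $(b,i,j)$, where $b$ is the first bit position at which the identifiers of its endpoints differ, $i$ is its port at the endpoint whose bit is 0, and $j$ is its port at the other endpoint. Two edges at $u$ with the same $b$ record their ports at $u$ in the same coordinate. Adjacent edges therefore have distinct labels. There are $m=O(\Delta^2\log n)$ possible labels. Both endpoints know the label after the first round of \textsc{MajorityTrial}, if ports are sent along with identifiers.

Put $\sigma=\lceil\log(4m)\rceil=O(\log\Delta+\log\log n)$, and let $d\ge\Delta/\sigma$ be an integer parameter. We attach a set of colors to each label using a lossless expander.

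\begin{lemma}\label{lem:family}
There are sets $S_1,\dots,S_m\subseteq[1536\sigma d]$, each of size at most $6\sigma$, such that $|S(X)|\ge5\sigma|X|$ for all $X\subseteq[m]$ with $|X|\le2d$.
\end{lemma}
\begin{proof}
Form each set from $6\sigma$ independent draws. By Lemma~\ref{lem:repeat}, a set of $k\le2d$ labels violates the condition with probability at most $2^{6\sigma k}128^{-\sigma k}\le(4m)^{-k}$. The total probability is at most $\sum_{k\ge1}m^k(4m)^{-k}<1$.
\end{proof}

All nodes compute the lexicographically first such family. For the rest of this section, ``edge'' means an edge left uncolored by \textsc{MajorityTrial}, and $S_e$ is the set attached to the label of $e$.

A node cannot afford to reserve $\Theta(\sigma)$ colors for each of $\Delta$ edges. However, if the other endpoint has already announced its reservation, a single color from that reservation is enough. A node with many edges thus waits until it has heard from most of its neighbors. Call an edge \emph{open at $u$} if $u$ has not yet received a message on it during the next procedure.

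\begin{algorithm}[ht]
\caption{Procedure \textsc{Peel}$(d)$}
Each node $u$ speaks once, in the first round at whose start at most $d$ edges are open at $u$.
\begin{enumerate}
\item Let $X$ be the set of edges open at $u$. While some edge $e\notin X$ at $u$ has $|S_e\cap S(X)|\ge3\sigma$, add it to $X$.
\item For $e\in X$, pick pairwise disjoint sets $A_u(e)\subseteq S_e$ of size $5\sigma$.
\item For the edges $e=uv\notin X$, pick distinct colors $c_e\in A_v(e)\setminus S(X)$, and let $A_u(e)=\{c_e\}$.
\item Send $A_u(e)$ on each edge $e$, as a mask of $6\sigma$ bits.
\end{enumerate}
When both endpoints have spoken, $e=uv$ takes the color $\min(A_u(e)\cap A_v(e))$.
\end{algorithm}

\begin{lemma}\label{lem:peel}
The choices in \textsc{Peel} can always be made. Every edge whose endpoints have both spoken gets a color, and the coloring is proper.
\end{lemma}
\begin{proof}
The edges at $u$ have distinct labels, so Lemma~\ref{lem:family} applies to them. Suppose Step 1 starts with $k\le d$ edges and makes $j=\lfloor k/2\rfloor+1$ additions. At that moment $|X|=k+j\le2d$, so
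\[
5\sigma(k+j)\le|S(X)|\le6\sigma k+3\sigma j.
\]
This gives $2j\le k$, a contradiction. The final $X$ thus has at most $2d$ edges, and Step 2 is possible by Lemma~\ref{lem:hall}.

Now let $e=uv\notin X$. Then $v$ spoke in an earlier round, when $e$ was open at $v$, so $|A_v(e)|=5\sigma$. By the stopping rule of Step 1, the set $B_e=A_v(e)\setminus S(X)$ has more than $2\sigma$ colors. Hence $|S_e\setminus B_e|\le4\sigma$. A set $Y$ of at most $2d$ such edges satisfies
\[
|B(Y)|\ge|S(Y)|-4\sigma|Y|\ge\sigma|Y|.
\]
For a larger $Y$, applying this to $2d$ of its edges gives $|B(Y)|\ge2d\sigma\ge\Delta\ge|Y|$. So Step 3 is possible by Lemma~\ref{lem:hall}.

Finally, $A_u(e)$ and $A_v(e)$ intersect. Either both have size $5\sigma$ inside a set of size at most $6\sigma$, or one is a singleton chosen from the other. The sets sent by a node are pairwise disjoint, so the coloring is proper.
\end{proof}

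\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{MajorityTrial} and then \textsc{Peel}$(d)$ on disjoint palettes. This uses $O(\Delta+\sigma d)$ colors and $O(\log n)$-bit messages. By Lemma~\ref{lem:trial}, w.h.p.\ every component passed to \textsc{Peel} has fewer than $\ell=\lceil(c+1)\log n\rceil$ edges.

Let $W_i$ be the set of nodes still silent after $i$ rounds of \textsc{Peel}. Each node of $W_{i+1}$ has more than $d$ edges to $W_i$. We take $d=\max\{\lceil\Delta/\sigma\rceil,d_0\}$, with $d_0$ as follows.

(a) Let $d_0=\ell$. No node has more than $d$ edges, so $W_1=\emptyset$.

(b) Let $d_0=\lceil\sqrt{2\ell}\rceil$. A node of $W_2$ would have more than $d$ neighbors with more than $d$ edges each. Its component would have more than $d^2/2\ge\ell$ edges, so $W_2=\emptyset$.

(c) Let $d_0=\lceil\sqrt\Delta\rceil$. In a forest, the component of a node of $W_k$ contains at least $d^k$ nodes at distance $k$ from it. So $W_k=\emptyset$ for $k=\lceil\log_d\ell\rceil=O(1+\log_\Delta\log n)$.

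In each case the assumption on $\Delta$ gives $\sigma d_0=O(\Delta)$, so $O(\Delta)$ colors are used.
\end{proof}

\section{$(1+\epsilon)\Delta$-edge coloring}

The large constant in the palette size is harmless if we first color most of the edges at each node.

\begin{theorem}\label{thm:eps}
For each $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon$ such that, if $\Delta\ge C_\epsilon\log n$, a $(1+\epsilon)\Delta$-edge coloring can be computed w.h.p.\ in $O(\log(1/\epsilon))$ rounds of \CONGEST{}.
\end{theorem}

The first phase is a nibble in the style of~\cite{DGP98,CHLPU20}. We run it on random subgraphs of constant degree, which keeps both the messages and the analysis short. Let $\eta>0$ be smaller than a suitable absolute constant, and set
\[
T=\lceil16\ln(1/\eta)\rceil,\qquad L=\lceil100/\eta^2\rceil,\qquad D=\lceil\eta^{-8}\rceil,\qquad Q=\lceil(1+\eta)D\rceil.
\]
Then $Q\le(1+2\eta)D\le2D$, $LT\le\eta D/2$ and $L^3T/D\le1/16$.

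\subsection{Forests of constant degree}

Let $\psi_u\subseteq[Q]$ be the set of colors not yet used at $u$, and let $d^*(u)$ be the number of uncolored edges at $u$. The random choices of an edge are made by its endpoint of smaller identifier.

\begin{algorithm}[ht]
\caption{Procedure \textsc{Nibble}}
Repeat $T$ times, for all uncolored edges $e=uv$ in parallel:
\begin{enumerate}
\item The edge draws $L$ independent uniform colors from $[Q]$, and becomes \emph{active} with probability $1/4$. The endpoints tell each other which of the draws they have not used.
\item If $e$ is active, its tentative color $\tau(e)$ is the first draw in $\psi_u\cap\psi_v$, if there is one.
\item Each endpoint reports whether another of its edges has the same tentative color. If neither does, $e$ keeps $\tau(e)$.
\end{enumerate}
\end{algorithm}

On any graph, this gives a proper partial coloring in $O(T)$ rounds, with $O(L\log Q)$-bit messages.

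\begin{lemma}\label{lem:forest}
On a forest of degree at most $D$, \textsc{Nibble} leaves each edge uncolored with probability at most $\eta$.
\end{lemma}
\begin{proof}
Consider the start of an iteration. Each node satisfies $|\psi_u|\ge d^*(u)+\eta D$. For an edge $f$, let $R_f$ be the set of at most $LT$ colors that it drew in earlier iterations.

We use the following symmetry. Let $f=uw$, and let $\pi$ be a permutation of $[Q]$ that fixes each color of $R_f$. Apply $\pi$ to all earlier draws on $w$'s side of $f$. By induction on the rounds, the messages on $f$ and the entire execution on $u$'s side are unchanged, while $\psi_w$ becomes $\pi(\psi_w)$. If $\pi$ is uniform among such permutations, this operation preserves the distribution of the earlier draws. We may thus replace $\psi_w$ by $\pi(\psi_w)$ when computing the probability of an event determined by $u$'s side, $f$, $\psi_w$ and the new random choices. We call this \emph{shuffling $w$}.

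Let $\mathcal A$ be the event that $e=uv$ is uncolored and active in this iteration. We bound the probability of each kind of failure, given $\mathcal A$.

\emph{No tentative color.} Shuffle $v$. The sets $\psi_u\setminus R_e$ and $\pi(\psi_v)\setminus R_e$ have size at least $\eta D/2$, and the second is a uniform subset of $[Q]\setminus R_e$ of its size. The size of their intersection is hypergeometric, with mean $\mu\ge\eta^2D/8$ and variance at most $\mu$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $32/(\eta^2D)$. Otherwise each draw hits the intersection with probability at least $\eta^2/32$. This failure thus has probability at most $32/(\eta^2D)+\eu^{-3}\le1/8$.

\emph{A conflict at $u$.} Let $f=uw\ne e$. The probability that the new draws of $e$ and $f$ share a color of $R_f$ is at most $LT(L/Q)^2\le L^3T/D^2$. For conflicts outside $R_f$, shuffle $w$, and fix all randomness except $\pi$ and the new choices of $f$. This fixes $\psi_u$, $d^*(u)$, $\tau(e)$ and whether $f$ is uncolored. Transposing two colors of $\psi_u\setminus R_f$ preserves $\psi_u$, the law of $\pi(\psi_w)$ and the law of $f$'s draws. Hence $\tau(f)$ takes all values in $\psi_u\setminus R_f$ with equal probability, which is at most
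\[
\frac1{4|\psi_u\setminus R_f|}\le\frac1{4d^*(u)}.
\]
It follows that
\[
\Pr[f\text{ conflicts with }e\mid\mathcal A]\le\frac{L^3T}{D^2}+\E\left[\frac{\mathbf 1[f\text{ uncolored}]}{4d^*(u)}\;\middle|\;\mathcal A\right].
\]
The sum over $f$ is at most $1/16+1/4=5/16$. The same bound holds at $v$.

Given $\mathcal A$, the edge is therefore colored with probability at least $1-1/8-10/16=1/4$. Each iteration multiplies the probability that $e$ is uncolored by at most $15/16$, and $(15/16)^T\le\eta$.
\end{proof}

\subsection{General graphs}

Let $M=\lceil(1+\eta)\Delta/D\rceil$. We take $\Delta$ large in terms of $\eta$, so that $MD\le(1+2\eta)\Delta\le2\Delta$.

\begin{algorithm}[ht]
\caption{Algorithm for $(1+\epsilon)\Delta$-edge coloring}\label{alg:eps}
\begin{enumerate}
\item Each edge joins one of $G_1,\dots,G_M$, independently and uniformly.
\item Run \textsc{Nibble} on all $G_i$ in parallel, with disjoint palettes of size $Q$.
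\item Color the remaining edges by Theorem~\ref{thm:main}(b), with degree bound $\lceil10\eta\Delta\rceil$ and a fresh palette.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:degree}
If $\Delta/\log n$ is large enough in terms of $\eta$, then w.h.p.\ each node has at most $10\eta\Delta$ uncolored edges after Step 2.
\end{lemma}
\begin{proof}
Fix a node $u$ and put $\rho=2T+1$. An iteration propagates information over distance at most 2 in the line graph. The outcome of \textsc{Nibble} at $u$ in $G_i$ thus depends only on the subgraph of $G_i$ induced by its ball of radius $\rho$ around $u$. Call $i$ \emph{bad} if this ball contains a cycle or a node of $G_i$-degree above $D$.

If the ball contains a cycle, a breadth-first tree and one non-tree edge yield a path from $u$ with $j\le2\rho$ edges, together with a further edge from its last node to an earlier one. There are at most $j\Delta^j$ such configurations in $G$, and each lies in $G_i$ with probability $M^{-j-1}$. As $\Delta/M\le D$, a cycle has probability at most $(2\rho)^2D^{2\rho}/M$. This is at most $\eta/2$ for large $\Delta$.

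If the ball contains a node of degree above $D$, then some path from $u$ with $j\le\rho$ edges ends at a node with at least $D$ other edges in $G_i$. By the Chernoff bound, $\Pr[\mathrm{Bin}(\Delta,1/M)\ge D]\le\exp(-\eta^2D/6)$. So this case has probability at most $(\rho+1)D^\rho\exp(-\eta^2D/6)\le\eta/2$.

Let $d_i$ be the degree of $u$ in $G_i$, and $U_i$ its number of uncolored edges there. Then
\[
\sum_iU_i\le\sum_i\max\{d_i-D,0\}+D\cdot|\{i:i\text{ is bad}\}|+\sum_{i\text{ not bad}}U_i.
\]
We bound the three terms in turn.

The first is at most the number of edges at $u$ that share their subgraph with at least $D$ other edges at $u$. Its mean is thus at most $\Delta\exp(-\eta^2D/6)\le\eta\Delta$. Moving one edge changes the term by at most 1, so it exceeds $2\eta\Delta$ with probability at most $\exp(-2\eta^2\Delta)$.

Being bad is a non-decreasing property of the edge set of $G_i$, so the indicators of badness are negatively associated. Each has mean at most $\eta$. The second term therefore exceeds $2\eta MD$ with probability at most $\exp(-\eta M/3)$.

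Given the partition, the summands of the third term are independent and lie in $[0,D]$. Each has mean at most $\eta D$ by Lemma~\ref{lem:forest}. This term also exceeds $2\eta MD$ with probability at most $\exp(-\eta M/3)$.

The three thresholds add up to at most $10\eta\Delta$. Since $M\ge\Delta/D$, a union bound over the nodes finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Step 2 of Algorithm~\ref{alg:eps} uses $MQ\le(1+2\eta)^2\Delta$ colors. For large $C_\epsilon$, Lemma~\ref{lem:degree} applies and $10\eta\Delta\ge\sqrt{\log n}\log\log n$. So Step 3 succeeds w.h.p.\ with $O(\eta\Delta)$ colors, where the hidden constant does not depend on $\eta$. Taking $\eta$ to be a small constant multiple of $\epsilon$ gives at most $(1+\epsilon)\Delta$ colors in $O(T)=O(\log(1/\epsilon))$ rounds. Each edge takes part in only one execution of \textsc{Nibble}. Its messages fit in $\log n$ bits when $C_\epsilon$ is large, since $n>\Delta\ge C_\epsilon$.
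\end{proof}

\section{A lower bound for smaller degrees}

We now show that a constant number of rounds is not enough below polylogarithmic degree.

\begin{theorem}\label{thm:lower}
For each integer $C\ge1$ there are $\alpha,\beta>0$ such that the following holds for all $n>\Delta\ge2$. A \LOCAL{} algorithm that $C\Delta$-edge colors each $n$-node forest of degree at most $\Delta$, with probability at least $1-1/n$, needs at least
\[
\alpha\min\{\log^*\Delta,\ \log_\Delta\log n\}-\beta
\]
rounds. For deterministic algorithms, $\log_\Delta\log n$ can be replaced by $\log_\Delta n$.
\end{theorem}

Think of the two endpoints of an edge as taking turns to reveal more of their surroundings, until the color is determined. For a set $Z$ of colors, at most $|Z|$ neighbors of a node can each be able to force the color of the shared edge into $Z$. We trace this constraint back to the first turn. Along the way we approximate the ability to force by a function that looks at only a few colors. At the first turn, these functions let us choose $\Delta$ edges at one node that violate the constraint for a small $Z$.

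\subsection{Approximation by functions of few colors}

Let $q=C\Delta$. We work with monotone functions $f:2^{[q]}\to\{0,1\}$. Such a function \emph{depends on $w$ colors} if there is a set $Y$ with $|Y|\le w$ and $f(Z)=f(Z\cap Y)$ for all $Z$. Its \emph{dual} is $Z\mapsto1-f([q]\setminus Z)$, which is monotone and depends on the same colors. Taking duals is an involution and reverses inequalities.

A \emph{sunflower} is a family of distinct sets whose pairwise intersections all equal one set, its \emph{kernel}. The parts outside the kernel are its \emph{petals}. By the Erd\H{o}s--Rado lemma~\cite{ER60}, any family of more than $j!(r-1)^j$ sets of size $j$ contains a sunflower of $r$ sets. The next lemma is a variant of the sunflower plucking step in Razborov's method~\cite{Raz85}.

\begin{lemma}\label{lem:approx}
Let $w\ge2$ be an integer and $0<\delta\le1/2$. There are an integer $h(w,\delta)$ with $2\le h(w,\delta)\le(w/\delta)^{O(w^2)}$, and a random set $Z'\subseteq[q]$ with $\E|Z'|\le\delta q$, with the following property. If $g$ is an OR of monotone functions that each depend on $w$ colors, then there is a monotone $f\ge g$, depending on $h(w,\delta)$ colors, such that
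\[
f(Z)=1\quad\Longrightarrow\quad\Pr[g(Z\cup Z')=1]\ge1/2.
\]
\end{lemma}
\begin{proof}
Let $Z'=Z_1\cup\dots\cup Z_w$, where each color joins each $Z_i$ independently with probability $\delta/w$. Call a set $Y$ of size $j\le w$ \emph{good} if
\[
\Pr[g(Y\cup Z_1\cup\dots\cup Z_{w-j})=0]\le\frac{w-j}{2w}.
\]
Let $f(Z)=1$ exactly when $Z$ contains a good set. The stated implication follows by monotonicity. If $g(Z)=1$, then $g(Y)=1$ for some $Y\subseteq Z$ of size at most $w$, and this $Y$ is good. So $f\ge g$.

Put $r=\lceil(w/\delta)^w\ln(2w)\rceil$, and suppose that $r$ good sets of size $j\ge1$ form a sunflower with kernel $K$. The petals are disjoint, so $Z_{w-j+1}$ contains one of them except with probability $(1-(\delta/w)^w)^r\le1/(2w)$. The set $Z_{w-j+1}$ is independent of $Z_1,\dots,Z_{w-j}$, so
\[
\Pr[g(K\cup Z_1\cup\dots\cup Z_{w-j+1})=0]\le\frac{w-j+1}{2w}.
\]
Since $|K|\le j-1$, the kernel is good.

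The inclusion-minimal good sets of each size therefore contain no sunflower of $r$ sets, and number at most $(wr)^w$. The function $f$ depends only on the union of the minimal good sets, which has at most $h(w,\delta):=w^2(wr)^w$ colors.
\end{proof}

\subsection{Eliminating rounds}

Fix a $T$-round algorithm as in Theorem~\ref{thm:lower}, and let $R=T+2$. For $k,g\ge3$ there are $k$-regular graphs of girth at least $g$ on $k^{O(g)}$ nodes~\cite{ES63}. Taking a bipartite double cover, we get a $2\Delta^2$-regular graph $H$ with sides $V_0,V_1$, girth above $2R+2$, and $\Delta^{O(R)}$ edges.

If $2^{|E(H)|}\ge n$, then $R=\Omega(\log_\Delta\log n)$ and the theorem holds. So assume $2^{|E(H)|}<n$. Pad the node set to size $n$ with isolated nodes, fix the identifiers, and in every subgraph number the ports in order of the neighbors' identifiers. By a union bound, we can fix the random bits of all nodes so that the algorithm is correct on every forest in $H$ of degree at most $\Delta$. For a deterministic algorithm we need only $|V(H)|\le n$, which holds unless $R=\Omega(\log_\Delta n)$.

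An \emph{instance} is a set $F\subseteq E(H)$ of degree at most $\Delta$. Let $F_t(u)$ be the set of edges of $F$ with an endpoint at $F$-distance less than $t$ from $u$. In particular $F_0(u)=\emptyset$. The outputs of $u$ and its neighbors are the same in $F$ as in the tree $F_R(u)$. Hence the algorithm properly colors every instance, and $F_R(u)$ determines the colors at $u$.

For $0\le t\le R$ and $e\in F$, the \emph{$t$-view} of $e$ is
\[
p_t(F,e)=(e,F_t(u)),\qquad\text{where $u$ is the endpoint of $e$ in $V_{t\bmod2}$}.
\]
A $(t+1)$-view $p'$ \emph{extends} a $t$-view $p$ if $p=p_t(F,e)$ and $p'=p_{t+1}(F,e)$ for some $F$ and $e$. Extensions on different edges of a node can be combined freely.

\begin{lemma}\label{lem:glue}
Let $t<R$, and let $e_1,\dots,e_k$ be distinct edges of an instance $F$ at a node $u\in V_{t\bmod2}$. If $p_i'$ extends $p_t(F,e_i)$ for each $i$, then some instance $F'$ contains all the $e_i$ and has $p_{t+1}(F',e_i)=p_i'$ for all $i$.
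\end{lemma}
\begin{proof}
Write $e_i=uv_i$ and $p_i'=(e_i,P_i)$. The edges of $H$ with an endpoint within distance $R$ of $u$ form a tree, which contains every $P_i$. Root it at $u$. The first $t$ levels of edges of $P_i$ are exactly $F_t(u)$, and all its other edges lie in the branch through $e_i$.

Let $F'=\bigcup_iP_i$. It agrees with $P_i$ on the branch through $e_i$, and its first $t$ levels are $F_t(u)$. So $F'_{t+1}(v_i)=P_i$. The edges of $F'$ at $u$ all belong to $F$, and those at any other node all belong to a single $P_i$. Thus $F'$ has degree at most $\Delta$.
\end{proof}

Set $\delta=1/(2^{R+1}(R+1)C)$, $w_R=2$, and $w_t=h(w_{t+1},\delta)$ for $t<R$.

\begin{lemma}\label{lem:elim}
For each $0\le t\le R$, one can assign to every $t$-view $p$ two monotone functions $f_p^0,f_p^1$, dual to each other and depending on $w_t$ colors, so that the following holds. For every instance $F$, side $b$, node $u\in V_b$ and set $Z\subseteq[q]$,
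\begin{equation}\label{eq:inv}
\bigl|\{e\in F:\ u\in e,\ f^b_{p_t(F,e)}(Z)=1\}\bigr|\le2^{R-t}\bigl(|Z|+(R-t)\delta q\bigr).
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $t$. An $R$-view determines the color of its edge. Let both functions test whether this color is in $Z$. This test is its own dual, and (\ref{eq:inv}) holds because the coloring is proper.

Now let $t<R$ and $a=t\bmod2$. For a $t$-view $p$, let $g_p$ be the OR of $f^a_{p'}$ over all $p'$ extending $p$. Let $f^a_p\ge g_p$ be given by Lemma~\ref{lem:approx} with $w=w_{t+1}$, and let $f_p^{1-a}$ be its dual.

Suppose first that $u\in V_{1-a}$. For $p=p_t(F,e)$ and $p'=p_{t+1}(F,e)$ we have $f_p^a\ge f_{p'}^a$, so $f_p^{1-a}\le f_{p'}^{1-a}$ by duality. The bound for $t+1$ thus implies the bound for $t$.

Suppose now that $u\in V_a$. Let $N(Z)$ be the number of edges $e\in F$ at $u$ with $g_{p_t(F,e)}(Z)=1$. For each such edge, choose an extension $p'$ with $f^a_{p'}(Z)=1$. By Lemma~\ref{lem:glue}, these extensions occur together in one instance. The induction hypothesis gives, for every $Z$,
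\[
N(Z)\le2^{R-t-1}\bigl(|Z|+(R-t-1)\delta q\bigr).
\]
Each edge counted in (\ref{eq:inv}) is counted in $N(Z\cup Z')$ with probability at least $1/2$. So the left side of (\ref{eq:inv}) is at most $2\,\E[N(Z\cup Z')]$. The claim follows from $\E|Z'|\le\delta q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w=w_0$, and suppose that $\Delta\ge(4/\delta)^w$.

Each edge $e$ of $H$ has the single $0$-view $(e,\emptyset)$. Write $f_e^0,f_e^1$ for its functions. At least one of them equals 1 on $[q]$: if $f^0_e([q])=0$, then $f^0_e(\emptyset)=0$ and so $f^1_e([q])=1$. Choose $b$ with $f_e^b([q])=1$, and charge $e$ to its endpoint in $V_b$. Since $f_e^b$ depends on $w$ colors, there is a set $Y_e$ of at most $w$ colors with $f_e^b(Y_e)=1$. As $H$ is $2\Delta^2$-regular, some node $u$ is charged at least $\Delta^2$ edges.

Let $Z$ be a uniformly random set of $z=\lfloor\delta q\rfloor$ colors. We have $\delta q\ge\delta\Delta\ge4^w$, and hence $z-w\ge\delta q/4$. Therefore
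\[
\Pr[Y_e\subseteq Z]\ge\left(\frac{z-w}q\right)^w\ge(\delta/4)^w\ge\frac1\Delta.
\]
Some choice of $Z$ thus contains $Y_e$ for $\Delta$ of the edges charged to $u$. Let $F$ be the star formed by these edges. Then (\ref{eq:inv}) with $t=0$ gives
\[
\Delta\le2^R(R+1)\delta q=\Delta/2,
\]
a contradiction.

So $\Delta<(4/\delta)^{w_0}$. The numbers $x_t=w_t/\delta$ satisfy $x_t\le2^{O(x_{t+1}^3)}$, so $\log^*x_t\le\log^*x_{t+1}+O(1)$. We conclude that $\log^*\Delta\le O(R)+\log^*(2/\delta)=O(R+\log^*C)$, as required.
\end{proof}

\section{Conclusions}

Table~\ref{tab:summary} collects the results. Randomness is essential for the constant-round bounds. At $\Delta=\log^2n$, for example, three randomized rounds suffice for $O(\Delta)$ colors, while deterministic algorithms need $\Omega(\log^*n)$ by Theorem~\ref{thm:lower}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Graphs and degree & Colors & Randomized rounds\\\hline
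$\Delta\ge\log n\log\log n$ & $O(\Delta)$ & $3$\\
$\Delta\ge\sqrt{\log n}\log\log n$ & $O(\Delta)$ & $4$\\
$\Delta\ge C_\epsilon\log n$ & $(1+\epsilon)\Delta$ & $O(\log(1/\epsilon))$\\\hline
Forests, $(\log n)^{1/\log^*n}\le\Delta\le\log n$ & $O(\Delta)$ & $\Theta(\log_\Delta\log n)$\\
Forests, any $\Delta\ge2$ & $O(\Delta)$ & $\Omega(\min\{\log^*\Delta,\log_\Delta\log n\})$\\\hline
\end{tabular}
\caption{Upper bounds hold in \CONGEST{} and lower bounds in \LOCAL{}.}\label{tab:summary}
\end{table}

On forests, a constant number of rounds suffices for $O(\Delta)$ colors whenever $\Delta\ge\log^\gamma n$ for a fixed $\gamma>0$. On general graphs we have proved this only for $\gamma>1/2$, and the range $0<\gamma\le1/2$ remains open. By Lemma~\ref{lem:trial}, it would be enough to find a deterministic constant-round $O(\Delta)$-edge coloring of components with $\mathrm{poly}(\Delta)$ edges.

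\end{document}
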